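# Empirical Coordination in a Triangular Multiterminal Network: Unbounded Gains from Selective Forwarding

Claude

*Autonomous unpublished manuscript*

**Abstract.** We derive new inner and outer bounds on the empirical coordination capacity region of the triangular multiterminal network with finite alphabets. In the inner bound, the relay decides from its own observations which of several short-block descriptions to forward. This bound contains the regions achieved by the schemes of Bereyhi *et al.*, Cuff *et al.*, and Sefidgaran and Tchamkerten. On a family of examples with independent sources and large alphabets, it comes arbitrarily close to the optimum, while those regions, and any fixed multi-letter extension of them, miss it by an arbitrarily large factor. The outer bound determines the least total rate into the receiver when the first terminal sends at the Wyner–Ziv rate and every optimal Wyner–Ziv decoder is deterministic. It follows that neither the inner nor the outer bound of Cuff *et al.* for the cascade multiterminal network is tight in general.

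## I. Introduction

Slepian and Wolf [2] and Wyner and Ziv [3] showed how correlation between terminals lowers the cost of describing a source. Kaspi and Berger [4] allowed one encoder to send a message to the other. Cuff, Su and El Gamal [5] studied the cascade multiterminal network, in which the second encoder is the only route to the receiver. Their relay forwards one part of its incoming message and recompresses the rest together with its own source. Cuff, Permuter and Cover [6, Theorem 8] gave the corresponding inner and outer bounds for empirical coordination, where the output must have a prescribed joint type with the sources.

Bereyhi, Bahrami, Mirmohseni and Aref [1] added a direct link to the receiver and gave inner and outer bounds for the resulting Triangular Multiterminal Network (TMN). Sefidgaran and Tchamkerten [7, Theorem 7] obtained a more general inner bound for the same network under distortion constraints. Goldfeld, Permuter and Kramer [8] found the capacity region when the output determines the first source. Without the direct link, the inner bounds of [1] and [7] reduce to that of [5], and we know of no earlier improvement on it.

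In those schemes, the first terminal fixes what is to be forwarded without seeing the relay's source. In this paper the relay chooses. The first terminal compresses many descriptions separately, using short codes. The relay makes one selection per short block and forwards the selected descriptions in compressed form. Short blocks are a known way to obtain local access to compressed data [11]. Shirani and Pradhan [10] used them to beat single-letter schemes by preserving the correlation between nearly common source components. Our gain has a different origin, and it occurs for independent sources. We also derive an outer bound, and we show that each new bound can improve on its predecessors by an unbounded factor.

Section II defines the problem and Section III states the results. Section IV gives two examples, and Section V contains the proofs.

## II. Problem Definition

All alphabets are finite, logarithms are binary, and $[m]=\{1,\dots,m\}$. Terminals $\mathcal T_X$ and $\mathcal T_Y$ observe $X^n$ and $Y^n$, drawn i.i.d. from $p(x,y)$. Terminal $\mathcal T_Z$ produces $Z^n$. The desired law $p(x,y)p(z|x,y)$ is called the *target*.

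**Definition 1 (Coordination Code).** A code consists of messages $M_1(X^n)$, $M_2(M_1,Y^n)$ and $M_3(X^n)$, where $M_i$ takes at most $2^{nR_i}$ values, and an output $Z^n(M_2,M_3)$.

**Definition 2 (Capacity Region).** A triple $(R_1,R_2,R_3)$ is achievable if, for some sequence of codes, the joint type of $(X^n,Y^n,Z^n)$ converges in probability to the target. The capacity region $\mathcal C$ is the closure of the set of achievable triples.

**Definition 3 (Extendible Channel).** Let $B_1,\dots,B_k$ be i.i.d. copies of $B$. A channel $p(t|b)$ is *$k$-extendible* if, under some channel $p(t|b_1,\dots,b_k)$, every pair $(B_i,T)$ has law $p(b)p(t|b)$.

This is a linear feasibility condition. Every channel is $1$-extendible.

**Definition 4 (Rigid Target).** A *test channel* is a law $p(x,y)p(v|x)p(z|v,y)$ that has the target as a marginal. The *Wyner–Ziv rate* $R^*$ is the minimum of $I(X;V|Y)$ over test channels. The target is *rigid* if $Z$ is a function of $(V,Y)$ in every minimizer.

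The cascade inner bound $\mathcal R_{\rm in}$ of [5], [6] is the set of pairs satisfying
$$R_1\ge I(X;U,V|Y),\qquad R_2\ge I(X;U)+I(V,Y;Z|U)\tag{1}$$
for some $p(u,v|x)p(z|u,v,y)$ that induces the target. By time sharing and the support lemma [18, Appendix C], it is convex and closed, jointly in the rates and the target. The cascade outer bound of [5], [6] is $R_1\ge R^*$, $R_2\ge I(X,Y;Z)$.

## III. Main Results

Let $A=(A_1,\dots,A_m)$ be descriptions over an alphabet $\mathcal A$. Each value $t$ of a selector $T$ names a subset $\Omega_t\subseteq[m]$. Write
$$F=\big(T,(A_j)_{j\in\Omega_T}\big),\qquad \psi=1+\log(1+k\ln|\mathcal A|).$$

**Theorem 1 (Inner Bound).** *Let $k\ge1$ and $m\ge0$. Suppose that*
$$p(x,y)\,p(u|x)\,p(w|u,x)\prod_{j=1}^m p(a_j|u,x)\;p(v|u,x,a)\,p(t|u,y)\,p(s|u,a,v,y,t)\,p(z|u,w,f,s)$$
*has the target as a marginal, and that $p(t|u,y)$ is $k$-extendible. Put*
$$\Lambda=I(X;F|U,W,T)+I(A,V,Y;S|U,W,F)+\frac{H(T)+\psi\,\mathbb E|\Omega_T|}{k}.$$
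*Then $\mathcal C$ contains every triple with*
$$\begin{aligned}
R_1&\ge I(X;U,A,V|Y)+m\psi/k, & R_2&\ge\Lambda,\\
R_3&\ge I(X;W|U,F,S), & R_2+R_3&\ge I(X;U,W)+\Lambda .
\end{aligned}\tag{2}$$

*Outline of the proof.* The description $U$ is common to all terminals, $V$ is meant for $\mathcal T_Y$, and $W$ is meant for $\mathcal T_Z$. Each $A_j$ has its own code of length $k$. Extendibility lets $\mathcal T_Y$ hold $T$ constant over $k$ letters. It can therefore forward whole codewords, and it pays only for the selected ones. It recompresses whatever else is needed into $S$. The details are in Section V-A.

*Remark 1.* Let $\mathcal R_0$ be the region (2) with $m=0$ and $T$ constant. This is the coordination form of [7, Theorem 7]. It contains $\mathcal R_{\rm in}\times\{0\}$.

Taking $S=Z$ or $W=Z$ shows that $\mathcal R_0$ contains the two regions of [1, Theorem 1], provided their last factors are read as $p(z|y,u,v)$ and $p(z|x,u)$. These are the laws that the schemes in [1] produce, and the restriction is necessary. For independent fair bits and $Z=X\oplus Y$, the printed factor $p(z|y,u,v,w)$ with $W=X$ would admit the unachievable triple $(0,0,1)$.

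*Remark 2.* Every triple in $\mathcal R_0$ satisfies $(R_1+R_3,R_2+R_3)\in\mathcal R_{\rm in}$. To see this, use $(U,W)$ in place of $U$ in (1). The Markov conditions give $I(X;W|U,V,Y)\le I(X;W|U,S)$ and $I(V,Y;Z|U,W)\le I(V,Y;S|U,W)$.

Define the *$r$-letter extension* $\mathcal R_0^{(r)}$ by applying $\mathcal R_0$ to $(X^r,Y^r)$, with any output law whose average one-letter marginal is the target, dividing the rates by $r$, and taking the closed convex hull. For independent sources,
$$(R_1,R_2,R_3)\in\mathcal R_0^{(r)}\ \Longrightarrow\ \big(r(R_1+R_3),\,r(R_2+R_3)\big)\in\mathcal R_{\rm in}.\tag{3}$$
Indeed, in the $r$-letter form of (1), keep one uniformly chosen letter and append its index to $U$. The other letters of $Y^r$ act as private randomness, and neither right side increases.

**Theorem 2 (Outer Bound).** *Let $(R_1,R_2,R_3)\in\mathcal C$ and $\eta>0$. There is a law $p(x,y)p(u,v|x)p(z|v,y)$, whose $(X,Y,Z)$-marginal is within $\eta$ of the target in total variation, such that*
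$$\begin{aligned}
R_1+R_3+\eta&\ge\max\{I(X;V|Y),\ I(X;U,V|Y)-\Delta\},\\
R_2+\eta&\ge I(Y;Z|X,V),\\
R_2+R_3+\eta&\ge\max\{I(X;Z)+I(Y;Z|X,V),\ I(X;U)+I(V,Y;Z|U)-\Delta\}.
\end{aligned}\tag{4}$$
*Here $\Delta=I(V,Y;Z'|Z)$, where $Z'$ is a conditionally independent copy of $Z$ given $(V,Y)$.*

*Proof.* See Section V-B.

*Remark 3.* Theorem 2 implies the cascade outer bound, in the form
$$R_1+R_3\ge R^*,\qquad R_2+R_3\ge I(X,Y;Z).\tag{5}$$
This is shown in Section V-C. The outer bound in [1, Theorem 2], as printed, admits constant auxiliaries and so excludes no nonnegative triple.

**Theorem 3 (Rigid Targets).**

*(a) For a rigid target, the least value of $R_2+R_3$ over the points of $\mathcal C$ with $R_1+R_3=R^*$ is*
$$\min\ \{I(X;U)+H(Z|U)\}.$$
*The minimum is over all $p(u,v|x)p(z|u,v,y)$ that induce the target and have $I(X;U,V|Y)=R^*$. This value is attained with $R_3=0$.*

*(b) Let $\rho(x,y,z)$ be a real distortion measure that is injective in $z$ for each $(x,y)$. If $p(v|x)p(z|v,y)$ minimizes $I(X;V|Y)+\mathbb E\rho(X,Y,Z)$, then the target it induces is rigid.*

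*Proof.* See Section V-C.

**Theorem 4 (Unbounded Gains).** *Fix $\Gamma\ge1$, $\varepsilon\in(0,1)$ and an integer $r\ge1$.*

*(a) There are independent sources, a target and numbers $a,b>0$ such that:*

1. *the triple $((1+\varepsilon)a,(1+\varepsilon)b,0)$ lies in the region of Theorem 1;*
2. *every point of $\mathcal C$ has $R_1+R_3\ge(1-\varepsilon)a$ and $R_2+R_3\ge(1-\varepsilon)b$;*
3. *every point of $\mathcal R_0^{(r)}$ has $R_1+R_3>\Gamma a$ or $R_2+R_3>\Gamma b$.*

*(b) There are independent sources and a rigid target such that every point of $\mathcal C$ with $R_1+R_3=R^*$ has $R_2+R_3>\Gamma\, I(X,Y;Z)>0$.*

*Proof.* See Sections IV-A and V-D.

## IV. Examples

### A. Reporting Working Devices

Terminal $\mathcal T_X$ knows which devices are faulty. Terminal $\mathcal T_Y$ knows which groups of devices are available. Terminal $\mathcal T_Z$ must name an available group and list about half of its members, none of them faulty.

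Fix $\alpha\in(0,1/3)$ and $k\ge1$. Let $d$ be a large power of two, and set
$$q=d^7,\qquad m=dq,\qquad L=d^{17}.$$
Arrange the $m$ devices in $d$ columns of size $q$. A *transversal* is a set with one device from each column. Let $\mathcal P$ be the point set of the $k$-dimensional projective space over the field with $L$ elements, so that $L\le|\mathcal P|\le2L^k$. Each $t\in\mathcal P$ names a transversal $\Omega_t$, chosen as in Lemma 2 below.

The source $X=(X_1,\dots,X_m)$ has i.i.d. Bernoulli$(\alpha)$ entries, where $1$ marks a fault. The source $Y$ is an independent uniform hyperplane. To define the target, draw $T$ uniformly from the points of $Y$. Independently for each $j$, let $A_j=0$ if $X_j=1$, and let $A_j$ be a fair bit otherwise. Put
$$Z=(T,B),\qquad B=\{j\in\Omega_T:A_j=1\}.$$
The binary entropy function satisfies $4x(1-x)\le h(x)\le1$, so
$$\iota:=I(X_j;A_j)=h\big(\tfrac{1-\alpha}2\big)-(1-\alpha)\in[\alpha-\alpha^2,\alpha].$$

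Any $k$ hyperplanes have a common point. Draw $T$ uniformly from their intersection. The linear group acts transitively on incident point–hyperplane pairs, so each $(Y_i,T)$ has the required law. Thus $p(t|y)$ is $k$-extendible. With $U,V,W,S$ constant, Theorem 1 gives the triple
$$R_1=m\Big(\iota+\frac\psi k\Big),\qquad R_2=d\Big(\iota+\frac\psi k\Big)+\frac{\log|\mathcal P|}{k},\qquad R_3=0.\tag{6}$$
For large $k$, and then large $d$, this is about $(\alpha m,\alpha d,0)$. On the other hand, $\Pr(t\in Y)\le1/L$ for every $t$, so $\mathcal T_X$ cannot predict the group. Section V-D shows that this defeats the earlier schemes.

### B. Task Assignment with a Request

This example is a variant of the task assignment problem of [6]. Let $X=(X_0,X_1)$ be uniform on $\{1,2,3\}^2$, and let $Y$ be an independent fair bit. The output consists of $Y$ and a task chosen uniformly from the two that differ from $X_Y$. Put $c=\log\frac32$. We claim that on the face $R_1+R_3=2c$,
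$$(R_1,R_2,R_3)\in\mathcal C\iff R_2+R_3\ge1+2c.$$
The earlier bound (5) requires only $R_2+R_3\ge1+c$.

In a test channel, each value of $V$ must exclude a value of $X_0$ and a value of $X_1$. Hence $I(X;V)\ge2c$. Equality holds exactly when $X$ is uniform on a $2\times2$ box given $V$. In that case the excluded values $A_0,A_1$ are functions of $V$, and $Z=(Y,A_Y)$. So $R^*=2c$ and the target is rigid.

Now take $(U,V)$ as in Theorem 3(a). Given $U$, any two rows of the channel from $A_t$ to $X_t$ are at $\ell_1$ distance $1$. A channel whose rows are within $\ell_1$ distance $2\theta$ contracts relative entropy by the factor $\theta$ [15]. Hence $I(A_t;X_t|U)\le\frac12H(A_t|U)$, and
$$I(X;U)+H(Z|U)\ge1+\sum_{t=0}^1\Big[I(X_t;U)+\tfrac12H(A_t|U)\Big]\ge1+\sum_{t=0}^1 I(X_t;U,A_t)=1+2c.$$
Conversely, Theorem 1 with $m=0$, $W=(A_0,A_1)$ and $S=Y$ gives $(0,1,2c)$. Any part of the direct message can then be rerouted through $\mathcal T_Y$.

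## V. Proofs

We first give a form of the Poisson functional representation of Li and El Gamal [12]. The rank estimate in its proof is due to Li and Anantharam [13, Lemma 3].

**Lemma 1.** *For every channel $p(c|b)$ with $\ell$ output symbols, there is a random map $K$ such that $K(b)\sim p(\cdot|b)$ for all $b$, and the following holds. If $(B,G)$ is independent of $K$ and $C=K(B)$, then*
$$H(C|K,G)\le I(B;C|G)+1+\log(1+\ln\ell).$$

*Proof.* Let $(\xi_c)$ be independent unit exponentials, and set $K(b)=\arg\min_c\xi_c/p(c|b)$. Then $K(b)\sim p(\cdot|b)$. Given $K(b)=c$, the minimum $\tau$ and the differences $\xi_{c'}-p(c'|b)\tau$, for $c'\ne c$, are independent unit exponentials.

Condition on $G=g$, and let $\pi$ be the law of $C$. Let $J$ be the rank of $C$ when the symbols are sorted by increasing $\xi_c/\pi(c)$. Given $(B,C)=(b,c)$, a symbol $c'$ precedes $c$ only if $\xi_{c'}\le\pi(c')p(c|b)\tau/\pi(c)$. This has probability at most $\pi(c')p(c|b)/\pi(c)$. Thus $\mathbb E[J|b,c]\le1+p(c|b)/\pi(c)$, and Jensen's inequality gives
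$$\mathbb E\log J\le I(B;C|G=g)+\mathbb E\log\Big(1+\frac{\pi(C)}{p(C|B)}\Big)\le I(B;C|G=g)+1.$$
Comparison with the law proportional to $1/j$ on $[\ell]$ gives $H(J)\le\mathbb E\log J+\log(1+\ln\ell)$. Finally, $H(C|K,G)=H(C|\xi,G)\le H(J|G)$. ∎

### A. Proof of Theorem 1

*Sequence generation.* Split a block of length $N$, a multiple of $k$, into segments of length $k$. Using independent maps from Lemma 1, generate in order:

- $U^N$ and $W^N$, with one map each;
- $A_j^k$, with a separate map for each $j$ and each segment;
- $V^N$, with one map;
- one value of $T$ per segment, from that segment of $(U^N,Y^N)$, using the channel in Definition 3;
- $S^N$ and $Z^N$, with one map each.

Except for $T$, each map simulates the memoryless extension of the corresponding channel in Theorem 1. Let $K$ collect all the maps. It takes finitely many values and is independent of the sources. By extendibility, the variables at each position have the joint law stated in the theorem.

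*Entropy bounds.* If $C^N$ is the output of a memoryless channel with input $B^N$, and is independent of $G^N$ given $B^N$, then $I(B^N;C^N|G^N)\le\sum_iI(B_i;C_i|G_i)$. This fact, Lemma 1 and the chain rule give the following, up to additive $O(\log N)$ terms:
$$\begin{aligned}
H(U^N,A^N,V^N|K,Y^N)&\le N\,[I(X;U,A,V|Y)+m\psi/k],\\
H(U^N,W^N|K)&\le N\,I(X;U,W),\\
H(S^N|K,U^N,W^N,F^N)&\le N\,I(A,V,Y;S|U,W,F),\\
H(W^N|K,U^N,F^N,S^N)&\le N\,I(X;W|U,F,S).
\end{aligned}\tag{7}$$
In each use of Lemma 1, the input and the conditioning sequences are independent of the map concerned. For the last line, note that only $Z^N$ is generated from $W^N$.

Next consider one segment. Its selector $T$ is generated without the maps for the $A_j^k$. Given $T=t$, those maps keep their law and remain independent of $(X^k,U^k,W^k)$. Applying Lemma 1 to each $j\in\Omega_t$ in turn gives
$$H(F^k|K,U^k,W^k,T=t)\le k\,I(X;F|U,W,T=t)+\psi|\Omega_t|.$$
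Average over $t$, add $H(T)$, and sum over the segments. With the third line of (7), this yields
$$H(F^N,S^N|K,U^N,W^N)\le N\Lambda+O(\log N).\tag{8}$$

*Encoding and decoding.* Repeat the construction independently over many blocks, with all copies of $K$ known to all terminals. Use three independent random binnings, as in [2].

Terminal $\mathcal T_X$ sends a bin index of the $(U,A,V)$ sequences as $M_1$, and one of the $(U,W)$ sequences as $M_3$. Terminal $\mathcal T_Y$ decodes by joint typicality, which succeeds with probability tending to one if $NR_1>H(U^N,A^N,V^N|K,Y^N)$. It then computes the $(F,S)$ sequences and sends a bin index of the $(U,F,S)$ sequences as $M_2$.

Terminal $\mathcal T_Z$ looks for the unique tuple that agrees with both indices and is jointly typical with the copies of $K$. A wrong tuple differs in $W$ only, in $(F,S)$ only, or in the arguments of both binnings. The error probability therefore vanishes if
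$$\begin{aligned}
NR_3&>H(W^N|K,U^N,F^N,S^N),\\
NR_2&>H(F^N,S^N|K,U^N,W^N),\\
N(R_2+R_3)&>H(U^N,W^N,F^N,S^N|K).
\end{aligned}$$
By (7) and (8), all four conditions hold for large $N$ when the inequalities (2) are strict.

Terminal $\mathcal T_Z$ then computes its output. By the law of large numbers, the expected distance between the joint type and the target tends to zero. Some fixed choice of the maps and binnings does at least as well. Padding handles block lengths not divisible by $N$, and taking the closure completes the proof. ∎

### B. Proof of Theorem 2

We compare the output with an artificial sequence that depends causally on $Y^n$. This is in the spirit of the auxiliary receivers of Gohari and Nair [14].

Take a long code whose rates exceed the given ones by at most $\eta/2$ and whose expected joint type is within $\eta$ of the target. In this proof, $R_1,R_2,R_3$ denote the rates of that code. Put $M=(M_1,M_3)$ and
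$$V_i=(M,X_{i+1}^n,Y^{i-1}).$$
The symbol $Z_i$ is a function of $(V_i,Y_i,Y_{i+1}^n)$. Also, $Y_{i+1}^n$ is independent of $(X^n,Y^i)$ given $X_{i+1}^n$. Hence $p(z_i|x^n,y^i)=p(z_i|v_i,y_i)$. Draw each $Z_i'$ from this channel with fresh randomness, and put
$$U_i=(Z'^{\,i-1},X_{i+1}^n).$$

The pair $(U_i,V_i)$ is generated from $(X^n,Y^{i-1})$, so $(U_i,V_i)-X_i-Y_i$ is a Markov chain. Given $(U_i,V_i,X_i,Y_i)$, the symbols $Z_i$ and $Z_i'$ are independent, each with law $p(z_i|v_i,y_i)$. Let $Q$ be uniform on $[n]$. Set $U=(U_Q,Q)$, $V=(V_Q,Q)$ and $(X,Y,Z,Z')=(X_Q,Y_Q,Z_Q,Z'_Q)$. This law has the required form, and its $(X,Y,Z)$-marginal is the expected joint type.

*The terms without $\Delta$.* We have
$$\begin{aligned}
n(R_1+R_3)&\ge I(X^n;M|Y^n)=\sum_i\big[H(X_i|Y_i)-H(X_i|M,Y^n,X_{i+1}^n)\big]\ge nI(X;V|Y),\\
nR_2&\ge H(M_2|X^n)=\sum_i\big[H(Y_i|X_i)-H(Y_i|M_2,X^n,Y^{i-1})\big]\ge nI(Y;Z|X,V),\\
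n(R_2+R_3)&\ge I(X^n;M_2,M_3)+H(M_2|X^n)\ge nI(X;Z)+nI(Y;Z|X,V).
\end{aligned}$$

*The terms with $\Delta$.* If $G$ is a function of $(X^n,Y^n)$ that determines $Z^n$, then
$$I(X^n,Y^n;Z'^n|G)\le\sum_i\big[H(Z_i'|Z_i)-H(Z_i'|V_i,Y_i)\big]\le n\Delta.\tag{9}$$
Taking $G=(M,Y^n)$ gives
$$\begin{aligned}
n(R_1+R_3+\Delta)&\ge I(X^n;M,Z'^n|Y^n)\\
&=\sum_i\big[H(X_i|Y_i)-H(X_i|M,Z'^n,Y^n,X_{i+1}^n)\big]\ge nI(X;U,V|Y).
\end{aligned}$$
For the last bound we use the telescoping form of the Csiszár sum identity [18]. Summing
$$H(Z'^{\,i},X_{i+1}^n)-H(Z'^{\,i-1},X_i^n)=H(Z_i'|U_i)-H(X_i|U_i)$$
over $i$ shows that $H(Z'^n)=n[I(X;U)+H(Z|U)]$. Taking $G=(M_2,M_3)$ in (9) now gives
$$n(R_2+R_3+\Delta)\ge I(X^n,Y^n;Z'^n)=H(Z'^n)-nH(Z|V,Y)=n[I(X;U)+I(V,Y;Z|U)].$$
This proves (4). ∎

### C. Proof of Theorem 3

Take a point of $\mathcal C$ and the laws given by Theorem 2 as $\eta\to0$. Ignoring $U$, apply the support lemma to replace each $V$ by a variable of bounded cardinality, preserving $p(x,y,z,z')$ and $H(X|V,Y)$. A subsequence converges to a test channel with $I(X;V|Y)\le R_1+R_3$. This proves the first inequality in (5). The second follows from $I(Y;Z|X,V)=I(Y;Z,V|X)\ge I(Y;Z|X)$.

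(a) If $R_1+R_3=R^*$, the limit is a minimizer. By rigidity it has $Z=Z'$ almost surely. Hence $\Delta\le H(Z'|Z)\to0$ for the original laws along the subsequence. Since $\mathcal R_{\rm in}$ is jointly closed, (4) gives $(R^*,R_2+R_3)\in\mathcal R_{\rm in}$.

When $R_1=R^*$ in (1), the pair $(U,V)$ is itself a minimizer, so $I(V,Y;Z|U)=H(Z|U)$. This proves the lower bound. It is attained because $\mathcal R_{\rm in}\times\{0\}\subseteq\mathcal C$.

(b) Every minimizing test channel for this target also minimizes $I(X;V|Y)+\mathbb E\rho$. Suppose one of them uses two outputs $z\ne\tilde z$ at a pair $(v,y)$ of positive probability. Every output used there must minimize the conditional expected distortion. Put
$$g(x)=p(y|x)\,[\rho(x,y,z)-\rho(x,y,\tilde z)].$$
Append to $V$ a sign that is positive with probability $(1+sg(X))/2$. At $(v,y)$, output $\tilde z$ if the sign is positive and $z$ otherwise. Elsewhere ignore the sign.

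The rate increases by $O(s^2)$. The distortion decreases by $\frac s2\sum_xp(x,v)g(x)^2$, and this sum is positive by injectivity. For small $s>0$ this contradicts minimality. ∎

### D. Proof of Theorem 4

We use the notation of Section IV-A. The next lemma chooses the groups. Its part (a) is the standard sampling property of a random family; see [16].

**Lemma 2.** *For fixed $k$ and large $d$, there are transversals $(\Omega_t)_{t\in\mathcal P}$ such that the following hold for every random $T$ with $\max_t\Pr(T=t)\le1/L$.*

*(a) For every $J\subseteq[m]$, $\ \mathbb E|\Omega_T\cap J|\le|J|/q+2d^{2/3}$.*

*(b) There are subsets $\Omega'_t\subseteq\Omega_t$, depending on the law of $T$, with*
$$\mathbb E|\Omega_T\setminus\Omega'_T|\le5d^{2/3},\qquad \Pr(j,j'\in\Omega'_T)\le\frac1{d^2q}\quad\text{for all } j\ne j'.$$

*Proof.* Choose the transversals independently and uniformly. We use two kinds of tests.

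A transversal *fails a set* $J$ if it has more than $|J|/q+d^{2/3}$ elements in $J$. By Hoeffding's inequality, this has probability at most $\exp(-2d^{1/3})$.

A transversal *fails a graph* on $[m]$ of maximum degree at most $q/d^3$ if more than $d^{2/3}$ of its elements have a neighbor in it. It then contains a forest with $f=\lceil d^{2/3}/2\rceil$ edges. There are at most $d^{2f}$ such forests on the $d$ columns. Exposing the columns outward from the roots shows that each is realized with probability at most $d^{-3f}$. So the failure probability is at most $d^{-f}\le\exp(-2d^{1/3})$.

There are at most $2^{m^2}$ tests in all. The probability that some test is failed by $m^2$ or more of the $\Omega_t$ is at most
$$\big(2|\mathcal P|\exp(-2d^{1/3})\big)^{m^2}.$$
This is less than one for large $d$, because $|\mathcal P|$ is polynomial in $d$. Fix a family for which it does not happen. Then $\Omega_T$ fails any given test with probability at most $m^2/L=1/d$, which proves (a).

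For (b), let $J_0=\{j:\Pr(j\in\Omega_T)>d^{-6}\}$, so that $|J_0|\le q$. Join distinct $j,j'\notin J_0$ when $\Pr(j,j'\in\Omega_T)>1/(d^2q)$. This graph has degree at most $d\cdot d^{-6}\cdot d^2q=q/d^3$. Obtain $\Omega'_t$ by deleting from $\Omega_t$ the elements of $J_0$ and all elements with a neighbor in $\Omega_t$. The pair bound holds by construction. The expected number deleted is at most $(1+2d^{2/3})+(d^{2/3}+1)\le5d^{2/3}$. ∎

For a random variable $V$, write $O(v)=\{j:\Pr(X_j=1|V=v)=0\}$. This is the set of devices that $v$ certifies as working.

**Lemma 3.** *Fix $k$ and $\gamma\ge1$. Let $\kappa=2^{-48\gamma}$, and fix $0<\alpha\le\kappa^2/(10^6\gamma^2)$. Let $d$ be large enough, and let $X$ have i.i.d. Bernoulli$(\alpha)$ entries. Suppose that:*

- *$U$ is a function of $V$, and $X-V-Z$ is a Markov chain, where $Z=(T,B)$;*
- *$B\subseteq\Omega_T\cap O(V)$ and $\mathbb E|B|\ge d/3$;*
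- *$\Pr(T=t|V=v)\le1/L$ for all $t$ and $v$.*

*Then $I(X;V)>\gamma\alpha m$ or $I(X;U)+I(V;Z|U)>\gamma\alpha d$.*

*Proof.* Suppose that both inequalities fail. We will find two copies of $Z$ that are nearly independent, yet whose lists intersect too often.

*Step 1: two nearly independent copies.* We condition on samples to reduce correlation, as in [17]. Let $N=\lfloor q/(192\gamma)\rfloor$. Given $V$, let $Z,Z_1,\dots,Z_N$ be i.i.d. and independent of $X$. Then
$$\sum_{i=1}^NI(Z_i;Z|U,Z^{i-1})\le I(V;Z|U)\le\gamma\alpha d.$$
Choose $i$ with the smallest term. Put $G=(U,Z^{i-1})$ and $Z'=Z_i=(T',B')$. For large $d$,
$$I(Z;Z'|G)\le200\gamma^2\alpha\,d/q.\tag{10}$$
Also,
$$I(X;G)\le I(X;U)+(i-1)I(V;Z|U)\le N\gamma\alpha d\le\alpha m/192.\tag{11}$$

*Step 2: given $G$, few devices are almost surely certified.* Let
$$J(g)=\{j:\Pr(j\notin O(V)\mid G=g)<\kappa\}.$$
If $\Pr(X_j=1|g)<\alpha/2$, the relative entropy of this posterior from the prior is at least $\alpha/8$. The $X_j$ are independent, so $\sum_jI(X_j;G)\le I(X;G)$. By (11), the expected number of such $j$ is at most $m/24$.

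Now take $j\in J(g)$ with $\Pr(X_j=1|g)\ge\alpha/2$. The event $X_j=1$ forces $j\notin O(V)$. Hence
$$I(X_j;V|G=g)\ge\frac\alpha2\,D\big(P_{V|X_j=1,g}\,\|\,P_{V|g}\big)\ge\frac\alpha2\log\frac1\kappa=24\gamma\alpha.$$
Since $X-V-G$ is a Markov chain, $\sum_jI(X_j;V|G)\le\sum_jI(X_j;V)\le\gamma\alpha m$. The expected number of these $j$ is therefore also at most $m/24$. Thus $\mathbb E|J(G)|\le m/12$.

*Step 3: pruning.* For each $v$, apply Lemma 2(b) to the law $p(t|v)$, and let $\tilde B=B\cap\Omega'_T$. Define $\tilde B'$ from $Z'$ in the same way. Put
$$\mu_j(g)=\Pr(j\in B|g),\qquad \lambda_j(v)=\Pr(j\in\tilde B|v),\qquad \nu_j(g)=\mathbb E[\lambda_j(V)|g],$$
$$\Phi(g)=\{j\notin J(g):\nu_j(g)\ge(1-\kappa/8)\mu_j(g)\}.$$
Lemma 2(a), applied given $(V,G)$, shows that
$$\mathbb E\sum_{j\in J(G)}\mu_j(G)\le d/12+2d^{2/3}.$$
Every other $j\notin\Phi(g)$ has $\mu_j\le(8/\kappa)(\mu_j-\nu_j)$. By Lemma 2(b), these indices contribute at most $40d^{2/3}/\kappa$ in expectation. Since $\mathbb E|B|\ge d/3$, we get $\mathbb E\sum_{j\in\Phi(G)}\mu_j(G)\ge d/5$ for large $d$. By the Cauchy–Schwarz inequality,
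$$s:=\mathbb E\sum_{j\in\Phi(G)}\mu_j(G)^2\ge\frac{(d/5)^2}{m}=\frac d{25q}.\tag{12}$$

*Step 4: the intersection test.* Let $\mathcal E$ be the event $B\cap B'\cap\Phi(G)\neq\emptyset$. Let $P$ be the law of $(G,Z,Z')$, and let $P_0=P_GP_{Z|G}P_{Z'|G}$. The union bound gives $P_0(\mathcal E)\le s$.

Given $(V,G)=(v,g)$, the sets $\tilde B$ and $\tilde B'$ are i.i.d. Bonferroni's inequality gives
$$\Pr(\mathcal E|v,g)\ge\sum_{j\in\Phi(g)}\lambda_j(v)^2-\sum_{j\ne j'}\Pr(j,j'\in\tilde B|v)^2\ge\sum_{j\in\Phi(g)}\lambda_j(v)^2-\frac1q.$$
The last step holds because the pair probabilities are at most $1/(d^2q)$ and sum to at most $d^2$.

The function $\lambda_j(v)$ vanishes unless $j\in O(v)$. For $j\in\Phi(g)$, that event has probability at most $1-\kappa$ given $g$. By Cauchy–Schwarz,
$$\mathbb E[\lambda_j(V)^2|g]\ge\frac{\nu_j(g)^2}{1-\kappa}\ge\frac{(1-\kappa/8)^2}{1-\kappa}\,\mu_j(g)^2\ge\Big(1+\frac{3\kappa}4\Big)\mu_j(g)^2.$$
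With (12), this gives $P(\mathcal E)\ge(1+3\kappa/4)s-1/q\ge(1+\kappa/2)s$ for large $d$.

Relative entropy dominates squared Hellinger distance, so
$$I(Z;Z'|G)=D(P\|P_0)\ge\Big(\sqrt{P(\mathcal E)}-\sqrt{P_0(\mathcal E)}\Big)^2\ge\frac{\kappa^2s}{25}\ge\frac{\kappa^2}{625}\cdot\frac dq.$$
This contradicts (10), because $200\gamma^2\alpha\le\kappa^2/5000$. ∎

*Choice of parameters.* Take $\gamma=2r\Gamma$. Choose $\alpha\le\varepsilon/4$ small enough for Lemma 3. Then choose $k$ with $\psi/k\le\varepsilon\alpha/2$, where $|\mathcal A|=2$. Finally, take $d$ large, and set $a=\alpha m$ and $b=\alpha d$.

*Proof of part (a).* Claim 1 follows from (6), since $\iota\le\alpha$ and $\log|\mathcal P|=O(\log d)$.

In any test channel, $Y$ is independent of $(X,V)$. Hence $X-V-Z$ is a Markov chain and $I(X;V|Y)=I(X;V)$. The target never lists a faulty device, so $B\subseteq O(V)$. It also has $T\in Y$, so $\Pr(T=t|v)\le\Pr(t\in Y)\le1/L$.

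For claim 2, Lemma 2(a) gives
$$d(1-\alpha)/2=\mathbb E|B|\le\mathbb E|O(V)|/q+2d^{2/3}.$$
For large $d$, the average over $j$ of $\Pr(j\notin O(V))$ is therefore at most $(1+2\alpha)/2$. Arguing as in Step 2 and then using Jensen's inequality,
$$I(X;V)\ge\sum_j\alpha\log\frac1{\Pr(j\notin O(V))}\ge\alpha m\,[1-\log(1+2\alpha)]\ge(1-\varepsilon)a.$$
Thus $R^*\ge(1-\varepsilon)a$. Also $I(X,Y;Z)\ge d\iota\ge(1-\varepsilon)b$. Claim 2 follows from (5).

For claim 3, take any law in (1) and apply Lemma 3 with $(U,V)$ in the role of $V$. Since $I(V,Y;Z|U)\ge I(V;Z|U)$, we obtain $(\gamma a,\gamma b)\notin\mathcal R_{\rm in}$. The claim follows from (3).

*Proof of part (b).* Modify the example so that $Y$ is uniform on $\mathcal P$ and $T=Y$. Then $\Pr(T=t|v)=1/|\mathcal P|\le1/L$, so Lemma 3 again gives $(\gamma a,\gamma b)\notin\mathcal R_{\rm in}$.

We check that this target is rigid. Let $m'$ be the number of devices that belong to some group. Take a test channel, condition on $Y=y$, and let $\beta=\mathbf 1\{j\in B\}$ for some $j\in\Omega_y$. Then $X_j-V-\beta$ is a Markov chain, and $(X_j,\beta)$ has the law of $(X_j,A_j)$. Thus
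$$I(X_j;V)=\iota+I(X_j;V|\beta,Y=y).$$
It follows that $I(X;V)\ge m'\iota$. Equality is attained when $V$ consists of the $A_j$ for these $m'$ devices, so $R^*=m'\iota\le a$.

In any minimizer the last mutual information vanishes, and so $\Pr(X_j=1|V)=\Pr(X_j=1|\beta,Y=y)$. The right side is zero exactly when $\beta=1$. Hence $B=\Omega_Y\cap O(V)$, and the target is rigid.

By Theorem 3(a), every point of $\mathcal C$ with $R_1+R_3=R^*$ has $(R^*,R_2+R_3)\in\mathcal R_{\rm in}$. It therefore has $R_2+R_3>\gamma b\ge2\Gamma b$. For large $d$, $I(X,Y;Z)=\log|\mathcal P|+d\iota\le2b$, which completes the proof. ∎

## VI. Conclusion

Letting the relay select among short-block descriptions can improve on forwarding and recompression by an arbitrarily large factor, even for independent sources and with no direct link. For rigid targets at the Wyner–Ziv rate, the new outer bound shows that forwarding and recompression are optimal. There the earlier outer bound can be too small by an arbitrarily large factor.

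The general capacity region is not determined here. We give no cardinality bounds for Theorems 1 and 2, and the alphabets in Theorem 4 are very large. We also do not claim that Theorem 1 contains the schemes of [9], [10] for separate encoders. Those schemes cannot give the gain in Theorem 4(a): they deliver every bit sent by $\mathcal T_X$ to the receiver, so in our example they need $R_2+R_3\ge R^*\ge(1-\varepsilon)qb$.
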